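# HUB CONDENSATION AT FINITE DEPTH IN DEGREE-CALIBRATED GRAPH CONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks normalize messages by degree to keep node states on a common scale. Symmetric GCN normalization and mean aggregation both do this, and degree-potential calibration (DPC) learns to interpolate between them. We ask whether the interpolation inherits the stability of its endpoints. It does not: every two DPC layers consume one further moment of the degree distribution, and this rate is sharp. On sparse scale-free graphs with tail index $\beta>1$, the mean squared output of a nondegenerate network diverges exactly from depth $2\lceil\beta\rceil-2$ onward, whereas neither endpoint diverges at any fixed depth. At even depths $L$ with $s=L/2+1>\beta$, the output collapses to rank one, and the neighborhood of the largest hub holds a limiting fraction $1/\zeta(s/\beta)$ of its squared norm. This fraction does not depend on the weights or calibration coefficients, which may be trained. At initialization, batch normalization turns the condensation into erasure of almost all node states. Exponentiating the degree potential removes the instability.

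## 1 INTRODUCTION

Graph neural networks (GNNs) combine the states of neighboring nodes, usually after rescaling them by degree. GCN (Kipf & Welling, 2017) uses a symmetric operator $P_{\mathrm g}$, and GraphSAGE (Hamilton et al., 2017) uses the neighborhood mean $P_{\mathrm m}$. Recently, Anonymous (2026) introduced degree-potential calibration (DPC), which learns shared and receiver-dependent mixtures of the two, together with an optional signed spectral calibration (SSC). That work observes that the endpoints have the same spectrum and bounds the change in a single propagation matrix.

We study what happens when calibrated layers are composed. Each endpoint is nonexpansive, but in a different norm: $P_{\mathrm g}$ in $\ell_2$ and $P_{\mathrm m}$ in $\ell_\infty$. Consider the all-ones signal on a star with $N$ nodes. A GCN step raises the center to about $\sqrt{N/2}$, and a mean step then copies half of that value to every leaf. The squared norm grows from $N$ to about $N^2/8$. Two layers of any strict mixture contain this sequence. We therefore ask: *how deep can a calibrated network be before hubs take over its output, and what does the output then look like?*

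The answer is a phase transition at a depth independent of graph size. Our contributions are:

- We determine the degree moment that controls a depth-$L$ network on arbitrary graphs. Its order is $\lfloor L/2\rfloor+1$ for DPC and $L$ with SSC (Theorem 1).
- We find the critical depth on scale-free random graphs. At supercritical even depths, we prove rank-one collapse and a universal law for the share held by each hub (Theorem 2). The result allows ReLU activations, residual connections, biases, and data-dependent bounded weights.
- We derive consequences for batch normalization (Theorem 3) and for a published convergence law (Proposition 1), and we give a stable form of the calibration (Proposition 2).

## 2 BACKGROUND

**Degree-potential calibration.** Let $G$ be a simple graph on $V=\{1,\dots,N\}$. Let $\mathcal N_i$ contain $i$ and its neighbors, and put $d_i=|\mathcal N_i|$. Products and powers of node vectors are entrywise. The reference operators have entries

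$$(P_{\mathrm g})_{ij}=(d_id_j)^{-1/2},\qquad (P_{\mathrm m})_{ij}=d_i^{-1}\qquad(j\in\mathcal N_i),$$

and vanish elsewhere. With $\Delta=P_{\mathrm m}-P_{\mathrm g}$, layer $l$ of DPC uses

$$P^{(l)}=P_{\mathrm g}+\mathrm{Diag}(c^{(l)})\Delta,\qquad c^{(l)}=\alpha_l\mathbf 1+\lambda_lt,\qquad \alpha_l\in[0,1],\quad|\lambda_l|<1.$$

For a fixed $\epsilon>0$, the topology coordinate $t$ is defined by

$$q_i=\frac{\|\Delta_{i:}\|}{\|(P_{\mathrm g})_{i:}\|+\|\Delta_{i:}\|+\epsilon},\qquad t_i=\frac{q_i-\bar q}{\max_j|q_j-\bar q|}.\tag{1}$$

Here $\bar q$ averages the $q_i$ with weights $\|\Delta_{i:}\|^2$, and $t=0$ if the formula is undefined. We study networks

$$B^{(l)}=P^{(l)}H^{(l-1)}W_l+H^{(l-1)}U_l+\mathbf 1b_l,\qquad H^{(l)}=\sigma_l(B^{(l)}),\qquad H^{(0)}=X.\tag{2}$$

Each $\sigma_l$ acts entrywise and is 1-Lipschitz and positively homogeneous, as are the identity, ReLU, and leaky ReLU. SSC, used only where stated, replaces $B^{(l)}$ by $((1-\tau_l)I+\tau_lP_{\mathrm g})B^{(l)}$ with $|\tau_l|<1$. A network is *$R$-bounded* if all feature rows, biases, and weight matrices have Euclidean or operator norm at most $R$.

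**Oversmoothing and large-graph limits.** Oversmoothing and rank collapse are usually established as depth tends to infinity on a fixed graph (Oono & Suzuki, 2020; Roth & Liebig, 2023; Roth, 2026). Wu et al. (2023) locate oversmoothing at depth $O(\log N/\log\log N)$ in block models with expected degree $\omega(\log N)$. At fixed depth, Adam-Day et al. (2024) prove convergence of graph-level outputs on several random graph models. To our knowledge, Theorem 2 is the first sharp transition to rank collapse at constant depth and bounded average degree. It is caused by amplification near a few hubs rather than by mixing across the graph.

**Hubs and walks.** Large stars produce the extreme eigenvalues and localized eigenvectors of unnormalized adjacency matrices (Mihail & Papadimitriou, 2002; Chung et al., 2003; Buc-d'Alché & Knowles, 2026). We use the same intuition for nonlinear networks built from normalized operators. Our moment bound is a relative of the classical bound on the number of length-$r$ walks by the sum of $r$-th powers of the degrees (Fiol & Garriga, 2009).

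## 3 HUB CONDENSATION

**Round-trip gain.** A mean step out of node $a$, followed by a GCN step back, has weight

$$(P_{\mathrm g}P_{\mathrm m})_{aa}=\sqrt{d_a}\,\langle d^{-3/2}\rangle_a,\qquad \langle f\rangle_a:=\frac1{d_a}\sum_{i\in\mathcal N_a}f_i.\tag{3}$$

A hub with many low-degree neighbors thus gains a factor of order $\sqrt{d_a}$ per round trip. We measure the effect through the *output mass* $\mathcal M(S)=\sum_{i\in S}\|H_i^{(L)}\|^2$.

### 3.1 DEGREE MOMENTS

**Theorem 1 (Sharp moment law).** *For every graph, every $R$-bounded network of depth $L\ge1$, and every $p\ge2$,*

$$\sum_i\|H_i^{(L)}\|^p\le C(L,R,p)\sum_i d_i^{\,sp/2},\qquad
s=\begin{cases}1&\text{for pure GCN or pure mean aggregation},\\ \lfloor L/2\rfloor+1&\text{for DPC},\\ L&\text{for DPC with SSC}.\end{cases}\tag{4}$$

*For $p=2$ and $L\ge2$, neither of the last two exponents can be lowered. This already holds for scalar linear networks with $\lambda_l=0$ and any fixed $\alpha_l=\alpha\in(0,1)$ and, for SSC, $\tau_l=\tau\in(0,1)$.*

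Bounded average degree therefore controls either endpoint at every fixed depth. DPC needs a new moment every two layers. SSC needs one per layer, because it supplies the return step in Equation (3). Appendix A.1 gives the proof.

### 3.2 THE CRITICAL DEPTH

**Scale-free graphs.** Fix $\beta>1$ and $\nu>0$. In the Chung–Lu model (Chung et al., 2003), edges appear independently with probabilities

$$p_{ij}=\min\{1,w_iw_j/\Omega\},\qquad w_i=\nu(N/i)^{1/\beta},\qquad\Omega=\sum_iw_i.$$

The expected average degree is bounded, the power-law exponent is $\beta+1$, and node $a$ is the $a$-th largest hub. Feature rows are bounded, i.i.d. with mean $\mu$, and independent of $G$. Limits are in probability as $N\to\infty$. We write $Y\asymp_PZ$ when $Y=O_P(Z)$ and $Z=O_P(Y)$.

Pass the mean feature through the message weights alone:

$$z_0=\mu,\qquad z_l=\sigma_l(z_{l-1}W_l).$$

Call the network *nondegenerate* if, for some fixed $\eta>0$,

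$$c^{(l)}\le1-\eta\ \ (l\text{ odd}),\qquad c^{(l)}\ge\eta\ \ (l\text{ even}),\qquad\|z_L\|\ge\eta.\tag{5}$$

The first two conditions hold whenever $|\lambda_l|\le\min\{\alpha_l,1-\alpha_l\}-\eta$. They also hold for an ordinary stack that alternates GCN and mean layers, starting with GCN.

**Theorem 2 (Condensation at finite depth).** *Fix $L\ge1$ and $R$, and let $s=\lfloor L/2\rfloor+1$. Consider $R$-bounded DPC networks whose parameters may depend arbitrarily on $N$, $G$, and $X$.*

*(a) If $s<\beta$, then $\mathcal M(V)=O_P(N)$, and $\mathcal M(S)=o_P(N)$ whenever $|S|=o_P(N)$. For pure GCN and pure mean aggregation, this holds at every fixed depth.*

*(b) If $s\ge\beta$ and the network is nondegenerate, then $\mathcal M(V)/N\to\infty$. If moreover $s>\beta$, then $\mathcal M(V)\asymp_PN^{s/\beta}$.*

*(c) Suppose $s>\beta$ and the network is nondegenerate. If $L$ is odd, then $\mathcal M(\{1\})\asymp_P\mathcal M(V)$. If $L$ is even, then for every fixed $a$,*

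$$\frac{\mathcal M(\mathcal N_a)}{\mathcal M(V)}\longrightarrow\frac{a^{-s/\beta}}{\zeta(s/\beta)},\qquad\frac{\|H^{(L)}(I-\Pi)\|_F}{\|H^{(L)}\|_F}\longrightarrow0,\tag{6}$$

*where $\zeta$ is the Riemann zeta function and $\Pi$ is the orthogonal projector onto the span of $z_L$.*

The critical depth is thus

$$L_c=2\lceil\beta\rceil-2.$$

For power-law exponents between two and three, two layers suffice. The shares in Equation (6) sum to one, although each neighborhood contains a vanishing fraction of the nodes. Within the nondegenerate class, training can change the surviving direction and the total mass, but it cannot change these shares.

Table 1: Limiting share $1/\zeta(s/\beta)$ of the largest hub's neighborhood.

| Power-law exponent $\beta+1$ | $L=2$ | $L=4$ | $L=6$ |
|---|---|---|---|
| 2.5 | 0.28 | 0.61 | 0.78 |
| 3.0 | critical | 0.38 | 0.61 |
| 3.5 | subcritical | 0.18 | 0.44 |

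Below $L_c$, rank collapse fails even for the linear network with identity weights. Appendices A.2 and A.3 prove these statements.

## 4 CONSEQUENCES AND DESIGN

### 4.1 BATCH NORMALIZATION

Several DPC configurations use batch normalization (Ioffe & Szegedy, 2015), which couples all nodes through a shared scale. Let $\mathrm{BN}$ subtract each channel's full-graph mean and divide by $\sqrt{\text{variance}+\epsilon'}$, for a fixed $\epsilon'>0$. Replace the activation in Equation (2) by $H^{(l)}=\mathrm{ReLU}(\mathrm{BN}(B^{(l)}))$.

**Theorem 3 (Erasure at initialization).** *Let $\beta$ be noninteger, $L=L_c$, and $\mu\ne0$. Let all layers have width $F$, and let the $W_l$ have i.i.d. centered Gaussian entries of fixed positive variance, independent of the data. Fix the other parameters, with $|\lambda_l|<\min\{\alpha_l,1-\alpha_l\}$. For every $\delta>0$,*

$$\liminf_{N\to\infty}\ \Pr\Big[\frac1N\sum_i\|\mathrm{BN}(B^{(L)})_i\|\le\delta\Big]\ge1-(L-1)2^{-F}.$$

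The hub neighborhoods supply nearly all of the variance, so normalization sends almost every other node to zero, including its residual branch. Under pure GCN or pure mean aggregation, no channel with variance bounded away from zero is erased (Appendix A.4).

### 4.2 GRAPH-LEVEL READOUTS

Theorem D.1 of Adam-Day et al. (2024) asserts that every term built from mean and GCN aggregators converges in probability to a constant on Barabási–Albert graphs. The round-trip gain gives a counterexample.

**Proposition 1 (A divergent readout).** *On the Barabási–Albert tree, $N^{-1}\mathbf 1^\top(P_{\mathrm m}P_{\mathrm g})^3\mathbf 1\ge N^{1/4-o(1)}$ with probability tending to one, whether or not the operators include self-loops.*

With the usual symmetric GCN normalization, that extension therefore needs an additional hypothesis. The example does not affect their main theorem, which excludes the GCN aggregator.

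### 4.3 STABLE CALIBRATION

Let $\phi_i=\frac12\log d_i$ be the degree potential of Anonymous (2026), and let $\rho$ denote spectral radius.

**Proposition 2 (Unit gain requires a potential).**

*(a) On a connected graph, for $\alpha\in[0,1]$,*

$$\rho(P_{\mathrm g}+\alpha\Delta)\ge\frac1{\sum_id_i}\sum_i\sum_{j\in\mathcal N_i}\sqrt{1+2\alpha(1-\alpha)\big[\cosh(\phi_j-\phi_i)-1\big]}.$$

*(b) If positive weights $P_{ij}=f(d_i,d_j)$, $j\in\mathcal N_i$, give $\rho(P)=1$ on every connected graph, then there is a function $\psi$ with $f(x,y)=(xy)^{-1/2}e^{\psi(y)-\psi(x)}$ for all integers $x,y\ge3$.*

*(c) For any $c\in[0,1]^N$, the operator*

$$P^{\exp}_{ij}=(P_{\mathrm g})_{ij}\exp(c_j\phi_j-c_i\phi_i)\tag{7}$$

*has spectral radius one. If all layers in Equation (2) use the same $P^{\exp}$, then Equation (4) holds with $s=1$.*

By (a), every strict shared mixture has spectral radius above one on every connected irregular graph. This part applies a classical symmetrization argument (Kingman, 1961; Schwenk, 1986). Equation (7) keeps both endpoints, sparsity, and node-dependent coefficients, and it has no critical depth. For constant $c$, it belongs to the family of Dasoulas et al. (2021).

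## 5 CONCLUSION

Interpolating between GCN and mean aggregation creates an instability that neither has alone. We identified its sharp moment law, its critical depth on scale-free graphs, and the limiting output shares at even depths. These results are asymptotic and make no claim about benchmark accuracy. The lower bounds in Theorem 2 require Equation (5), which excludes centered features, and they do not apply under node-wise normalization such as LayerNorm. Exact shares at odd depths and graphs with community structure remain open.

## A THEORETICAL ANALYSIS

Appendix A.1 proves the moment law. Appendix A.2 shows that the largest hubs have asymptotically identical neighborhood statistics, and Appendix A.3 deduces condensation. Appendices A.4–A.6 prove the results of Section 4. Constants $C$ never depend on $N$, and "w.h.p." means with probability tending to one.

### A.1 DEGREE MOMENTS

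Let $\xi_0,\xi_1,\dots$ be the random walk with transition matrix $P_{\mathrm m}$, and write $\mathbb E_i$ for expectation when $\xi_0=i$. The measure $(d_i)$ is invariant. Hölder's inequality therefore gives, for finitely many exponents $\theta_n\ge0$,

$$\sum_id_i\,\mathbb E_i\prod_nd_{\xi_n}^{\theta_n}\le\sum_id_i^{1+\sum_n\theta_n}.\tag{8}$$

**Lemma 1 (Counting switches).** *Let $Q=Q_1\cdots Q_r$ be a word in $P_{\mathrm g},P_{\mathrm m}$ with $k$ occurrences of the adjacent pair $P_{\mathrm m}P_{\mathrm g}$. For $p\ge2$, $\sum_i(Q\mathbf 1)_i^p\le\sum_id_i^{(k+1)p/2}$.*

*Proof.* Let $J=\{n:Q_n=P_{\mathrm m},\,Q_{n+1}=P_{\mathrm g}\}$, treating the factors as formal letters. We have $(P_{\mathrm g})_{ij}=(P_{\mathrm m})_{ij}\sqrt{d_i/d_j}$. These ratios telescope along each run of $P_{\mathrm g}$, and all degrees are at least one. Hence

$$(Q\mathbf 1)_i=\mathbb E_i\prod_{n:Q_n=P_{\mathrm g}}\sqrt{\frac{d_{\xi_{n-1}}}{d_{\xi_n}}}\le\sqrt{d_i}\ \mathbb E_i\prod_{n\in J}\sqrt{d_{\xi_n}}.\tag{9}$$

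Raise this to the power $p$ and apply Jensen's inequality. Then use Equation (8) with $\theta_0=p/2-1$ and $\theta_n=p/2$ for $n\in J$. □

*Proof of Theorem 1.* **Step 1: upper bounds.** Put $h_i^{(l)}=1+\|H_i^{(l)}\|$ and $T=I+P_{\mathrm g}+P_{\mathrm m}$. Since $|c_i^{(l)}|\le2$ and $|1-c_i^{(l)}|\le2$, Equation (2) gives $h^{(l)}\le CTh^{(l-1)}$ entrywise. Thus

$$h^{(l)}\le C\,T^l\mathbf 1.\tag{10}$$

Expand $T^L$ and delete identity factors. Every resulting word has at most $\lfloor L/2\rfloor$ pairs $P_{\mathrm m}P_{\mathrm g}$, so Lemma 1 gives Equation (4). For a pure network, only one letter occurs and there are no pairs. With SSC, replace $T$ by $(I+P_{\mathrm g})T$. Each of the $L$ blocks contributes at most one $P_{\mathrm m}$, and one in the rightmost block is the last letter. There are consequently at most $L-1$ pairs.

**Step 2: sharpness.** Take the $N$-node star with center $o$, and set $X=\mathbf 1$, $W_l=1$, and $U_l=b_l=0$. By Equation (3), $\gamma:=(P_{\mathrm g}P_{\mathrm m})_{oo}\ge(N-1)/\sqrt{8N}$. All matrices are nonnegative and $P_{\mathrm m}\mathbf 1=\mathbf 1$. Up to positive constants:

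- For $L=2k$, the output dominates $P_{\mathrm m}(P_{\mathrm g}P_{\mathrm m})^k\mathbf 1$, which is at least $\gamma^k/2$ at every leaf.
- For $L=2k+1$, it dominates $(P_{\mathrm g}P_{\mathrm m})^{k+1}\mathbf 1$, which is at least $\gamma^{k+1}$ at $o$.
- With SSC, it dominates $(P_{\mathrm g}P_{\mathrm m})^L\mathbf 1$, which is at least $\gamma^L$ at $o$.

In each case $\mathcal M(V)\ge N^s/C$. Since $s\ge2$, we have $\sum_id_i^{s'}=o(N^s)$ for every $s'<s$. □

### A.2 HUB NEIGHBORHOODS

Write $\Lambda=w_1=\nu N^{1/\beta}$ and $\pi_i=w_i/\Omega$. Here $\Omega$ is of order $N$, so $\Lambda/\Omega\to0$. Comparison with an integral gives $\sum_{i:w_i>x}\pi_i\le Cx^{1-\beta}$. It follows that, for any $\delta_N\to0$ and fixed $a$,

$$\sum_i\pi_i\min\{1,\delta_Nw_i\}\to0,\qquad\sum_{i\ne a}\Big|\frac{p_{ai}}{w_a}-\pi_i\Big|\to0.\tag{11}$$

The variable $d_i-1$ is a sum of independent indicators with mean at most $w_i$, and $w_i\ge\nu$. Hence $\mathbb Ed_i^p\le C_pw_i^p$ for $p\ge1$. Summing gives, for integers $A\ge0$,

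$$\mathbb E\sum_{i>A}d_i^p\le C_p\begin{cases}N,&p<\beta,\\N\log N,&p=\beta,\\\Lambda^p(A+1)^{1-p/\beta},&p>\beta.\end{cases}\tag{12}$$

**Lemma 2 (Hubs are separated and alike).** *Fix a node index $a$, a real $x\ge0$, and $n\in\{0,1,2\}$.*

*(i) $d_a/\Lambda\to a^{-1/\beta}$, $d_{\max}=O_P(\Lambda)$, and $|\mathcal N_a\cap\mathcal N_b|=o_P(\Lambda)$ for fixed $b\ne a$.*

*(ii) The function $g_a(i)=\sqrt{d_i}+d_i^{-1}\sum_{j\in\mathcal N_i\setminus\{a\}}\sqrt{d_j}$ satisfies $\langle g_a^2\rangle_a=o_P(\Lambda)$.*

*(iii) Uniformly over DPC coefficients $c=\alpha\mathbf 1+\lambda t$, both $c_a-c_1$ and $\langle c^nd^{-x}\rangle_a-\langle c^nd^{-x}\rangle_1$ are $o_P(1)$. Also, $\langle d^{-x}\rangle_1\ge1/C$ w.h.p.*

*(iv) $\langle d^{-1/2}X\rangle_a=\langle d^{-1/2}\rangle_a\,\mu+o_P(1)$.*

*Proof.* **Step 1: separation and features.** Equation (11) gives $\mathbb Ed_a\sim w_a$, and Chebyshev's inequality gives the first limit in (i). The bound on $d_{\max}$ follows from Equation (12) with $p>\beta$. Moreover,

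$$\mathbb E|\mathcal N_a\cap\mathcal N_b|\le2+w_a\sum_i\pi_i\min\{1,\Lambda w_i/\Omega\}=o(\Lambda).$$

For (ii), fix $A\ge a$. By (i), all but $o_P(\Lambda)$ nodes $i\in\mathcal N_a$ satisfy $i>A$ and $\mathcal N_i\cap\{1,\dots,A\}=\{a\}$. For these nodes, $g_a(i)^2\le4\max_{j>A}d_j$. For the others, $g_a(i)^2\le4d_{\max}$. Thus $\langle g_a^2\rangle_a\le4\max_{j>A}d_j+o_P(\Lambda)$. Let $A\to\infty$ and use Equation (12) with $p>\beta$.

For (iv), condition on $G$. The error has mean zero and second moment $O(1/d_a)$.

**Step 2: a common sampling distribution.** Fix $A\ge a$, and let $G'$ be the graph induced on $\{A+1,\dots,N\}$, with closed neighborhoods $\mathcal N_i'$ of size $d_i'$. Call $i\in\mathcal N_a$ *clean* if $i>A$ and $\{a,i\}$ is the only edge between $\{1,\dots,A\}$ and $\mathcal N_i'$. For $i>A$, the existence of another such edge is independent of the edge $\{a,i\}$. Its probability is at most $\min\{1,\delta_Nw_i\}$, where

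$$\delta_N=A\Lambda/\Omega+A\sum_j\pi_j\min\{1,\Lambda w_j/\Omega\}\to0.$$

By Equation (11), only $o_P(\Lambda)$ members of $\mathcal N_a$ are not clean.

Define $q_i^\circ$ by Equation (1) as though $i$ had degree $d_i'+1$, its other $G'$-neighbors had their $G'$-degrees, and it had one further neighbor of infinite degree. This quantity depends only on $G'$. For clean $i$, we have $d_i=d_i'+1$, and the rows defining $q_i$ and $q_i^\circ$ differ in one entry, by $(d_id_a)^{-1/2}$. Both denominators are at least $\|(P_{\mathrm m})_{i:}\|=d_i^{-1/2}$. Therefore $|q_i-q_i^\circ|\le3d_a^{-1/2}$.

Put $f_i=(q_i^\circ)^n(d_i'+1)^{-x}\in[0,1]$. Given $G'$, the sum $w_a^{-1}\sum_{i>A,\,i\in\mathcal N_a}f_i$ has variance at most $1/w_a$. By Equation (11), its mean is $\sum_{i>A}\pi_if_i+o(1)$. Consequently,

$$\langle q^nd^{-x}\rangle_a=\sum_{i>A}\pi_if_i+o_P(1),\tag{13}$$

and the sum on the right is the same for all $a\le A$. We have $\pi_i\ge1/(CN)$ and, w.h.p., $\sum_id_i\le CN$. For $n=0$, Jensen's inequality therefore bounds this sum below by a positive constant.

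**Step 3: the topology coordinate.** We have $\|(P_{\mathrm g})_{a:}\|^2=\langle d^{-1}\rangle_a$, and $\|\Delta_{a:}\|$ differs from $\|(P_{\mathrm g})_{a:}\|$ by at most $d_a^{-1/2}$. With $v=\langle d^{-1}\rangle_1^{1/2}$, Step 2 gives $q_a=v/(2v+\epsilon)+o_P(1)$. Hence $q_a-q_1=o_P(1)$, and $q_1\ge1/C$ w.h.p.

For large $N$, each node $i>N/2$ is isolated with probability at least $e^{-4\nu}$. Two such events have covariance $O(1/N)$, since they share only one potential edge. By Chebyshev's inequality, at least $N/C$ nodes are isolated w.h.p. These nodes have $q_i=0$, so $\max_j|q_j-\bar q|\ge q_1/2$. Thus, w.h.p., $c_i$ is an affine function of $q_i$ whose coefficients are common to all nodes and bounded uniformly in $\alpha,\lambda$. Together with Equation (13), this proves (iii). □

### A.3 CONDENSATION

*Proof of Theorem 2.* **Step 1: the subcritical regime.** Choose $p>2$ with $sp/2<\beta$, taking $s=1$ for a pure network. Equations (4) and (12) give $\sum_i\|H_i^{(L)}\|^p=O_P(N)$. By Hölder's inequality, $\mathcal M(S)\le|S|^{1-2/p}O_P(N^{2/p})$. This proves (a).

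**Step 2: states near a hub.** The estimates in this step hold simultaneously for all $R$-bounded networks satisfying the first two conditions of Equation (5). Each error is bounded by a quantity depending only on $(G,X)$ and fixed constants, which permits data-dependent parameters.

Since $P_{\mathrm g}\sqrt d=\sqrt d$, we have $T\mathbf 1\le3\sqrt d$ and $T\sqrt d\le3\sqrt{d_{\max}}\,\mathbf 1$. Equation (10) yields

$$h^{(2r)}\le Cd_{\max}^{r/2}\mathbf 1,\qquad h^{(2r-1)}\le Cd_{\max}^{(r-1)/2}\sqrt d.\tag{14}$$

At an odd layer, keep only the GCN term at the hub. At an even layer, keep only the mean-aggregation message from the hub. Equation (14) bounds everything else, giving

$$B_a^{(2r+1)}=(1-c_a^{(2r+1)})\sqrt{d_a}\,\langle d^{-1/2}H^{(2r)}\rangle_aW_{2r+1}+O(d_{\max}^{r/2}),\tag{15}$$

$$B_i^{(2r)}=\frac{c_i^{(2r)}}{d_i}H_a^{(2r-1)}W_{2r}+O\big(d_{\max}^{(r-1)/2}g_a(i)\big)\qquad(i\in\mathcal N_a).\tag{16}$$

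Define

$$K_1=(1-c_1^{(1)})\langle d^{-1/2}\rangle_1,\qquad K_{r+1}=K_r(1-c_1^{(2r+1)})\langle c^{(2r)}d^{-3/2}\rangle_1.$$

These numbers are positive and do not depend on $a$. By Lemma 2(iii), they lie in $[1/C,C]$ w.h.p. We claim that, for fixed $a$ and all layer indices up to $L$,

$$H_a^{(2r-1)}=K_rd_a^{r/2}z_{2r-1}+o_P(\Lambda^{r/2}),\tag{17}$$

$$\frac1{d_a}\sum_{i\in\mathcal N_a}\Big\|H_i^{(2r)}-K_rd_a^{r/2}\frac{c_i^{(2r)}}{d_i}z_{2r}\Big\|^2=o_P(\Lambda^r).\tag{18}$$

In each step, homogeneity lets positive scalars pass through the activation, and the Lipschitz property preserves the error bound.

- Equation (15) with $r=0$ and Lemma 2(iii)–(iv) give Equation (17) for $r=1$.
- Substituting Equation (17) into Equation (16) and using Lemma 2(ii) gives Equation (18).
- Equation (18) and Cauchy–Schwarz give $\langle d^{-1/2}H^{(2r)}\rangle_a=K_rd_a^{r/2}\langle c^{(2r)}d^{-3/2}\rangle_az_{2r}+o_P(\Lambda^{r/2})$. Substituting into Equation (15) and using Lemma 2(iii) gives Equation (17) for $r+1$.

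**Step 3: mass near the hubs.** Let $k=\lfloor L/2\rfloor$, so $s=k+1$. For even $L$, put $E_a=\mathcal N_a$ and $\Theta=K_k^2\|z_L\|^2\langle(c^{(L)})^2d^{-2}\rangle_1$. For odd $L$, put $E_a=\{a\}$ and $\Theta=K_{k+1}^2\|z_L\|^2$. Nondegeneracy gives $\Theta\in[1/C,C]$ w.h.p. With $S_A=\bigcup_{a\le A}E_a$, Equations (17) and (18) imply

$$\frac{\mathcal M(E_a)}{\Lambda^s}=\Theta a^{-s/\beta}+o_P(1),\qquad\frac{\mathcal M(S_A)}{\Lambda^s}=\Theta\sum_{a\le A}a^{-s/\beta}+o_P(1).\tag{19}$$

For the second identity at even depth, each overlap has $o_P(\Lambda)$ nodes, each of mass at most $Cd_{\max}^k$ by Equation (14).

If $s=\beta$, then $\Lambda^s=\nu^sN$. Since $A$ is arbitrary and the harmonic series diverges, $\mathcal M(V)/N\to\infty$. If $s>\beta$, Equations (4) and (12) give $\mathcal M(V)=O_P(\Lambda^s)$, and Equation (19) gives the matching lower bound. This proves (b) and the odd case of (c).

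**Step 4: mass away from the hubs.** Let $L=2k$ and $s>\beta$. Every word in $T^L$ other than $Q=(P_{\mathrm m}P_{\mathrm g})^k$ has at most $k-1$ pairs. For $Q$, Equation (9) has $J=\{1,3,\dots,2k-1\}$. A walk started outside $S_A$ has $\xi_1>A$. Jensen's inequality, Hölder's inequality, and invariance give

$$\sum_{i\notin S_A}(Q\mathbf 1)_i^2\le\sum_id_i\,\mathbb E_i\Big[1_{\{\xi_1>A\}}\prod_{n\in J}d_{\xi_n}\Big]\le\Big(\sum_{j>A}d_j^s\Big)^{1/k}\Big(\sum_jd_j^s\Big)^{1-1/k}.$$

By Lemma 1 and Equation (12), the remaining words contribute at most $C\sum_id_i^k=o_P(\Lambda^s)$. Equations (10) and (12) now show that, for every $\delta>0$,

$$\lim_{A\to\infty}\limsup_{N\to\infty}\Pr\big[\mathcal M(V\setminus S_A)>\delta\Lambda^s\big]=0.\tag{20}$$

Combining Equations (19) and (20) yields $\mathcal M(V)=\Lambda^s(\Theta\,\zeta(s/\beta)+o_P(1))$, and $\Theta$ cancels from the shares. Finally, the components orthogonal to $z_L$ have mass $o_P(\Lambda^s)$ on $S_A$ by Equation (18). Equation (20) controls them elsewhere. This proves Equation (6). □

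**No collapse below the threshold.** Take $W_l=I$, $U_l=0$, $b_l=0$, identity activations, and features with a nonsingular second-moment matrix. The isolated nodes, at least $N/C$ of them w.h.p., retain their features. The smallest singular value of $H^{(L)}$ is therefore at least $\sqrt N/C$ w.h.p. For $L<L_c$, the largest is $O_P(\sqrt N)$ by part (a).

### A.4 BATCH NORMALIZATION

*Proof of Theorem 3.* Write $L=2k$ and $s=k+1$, so that $k<\beta<s$.

**Step 1: earlier normalizations are bounded affine maps.** Write $\mathrm{BN}(B^{(l)})=(B^{(l)}-\mathbf 1\bar B_l)\Gamma_l$, where $\Gamma_l$ is positive diagonal and $\|\Gamma_l\|\le(\epsilon')^{-1/2}$. A normalized layer is then a layer of Equation (2) with parameters $W_l\Gamma_l$, $U_l\Gamma_l$, and $(b_l-\bar B_l)\Gamma_l$.

Suppose these parameters are $O_P(1)$ for the layers before some $l<L$. Theorem 1, with the identity as last activation, gives $\|B^{(l)}\|_F^2=O_P(\sum_id_i^k)=O_P(N)$. Hence $\bar B_l$ and $\Gamma_l^{-1}$ are $O_P(1)$. By induction, $B^{(L)}$ is the output of a network that is $R$-bounded with probability arbitrarily close to one for large $R$.

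**Step 2: nondegeneracy.** For this network, $z_l=\mathrm{ReLU}(z_{l-1}W_l)\Gamma_l$ when $l<L$, and $z_L=z_{L-1}W_L$. The vector $z_{l-1}$ is independent of $W_l$. Given a nonzero $z_{l-1}$, the vector $z_{l-1}W_l/\|z_{l-1}\|$ has a fixed isotropic Gaussian law, and its ReLU vanishes with probability $2^{-F}$. Since $\Gamma_l^{-1}=O_P(1)$,

$$\lim_{\eta\downarrow0}\liminf_{N\to\infty}\Pr\big[\min_j|z_{L,j}|\ge\eta\big]\ge1-(L-1)2^{-F}.$$

**Step 3: the critical layer.** Work on the event that the network is $R$-bounded and $\min_j|z_{L,j}|\ge\eta$, and abbreviate $B=B^{(L)}$. Equation (18) gives $\sum_iB_{ij}^2\ge\Lambda^s/C$ for every channel $j$, outside an event of vanishing probability. On the other hand,

$$\sum_i\|B_i\|\le\sqrt{|S_A|\,\mathcal M(V)}+\sqrt{N\mathcal M(V\setminus S_A)}.$$

Since $|S_A|=o_P(N)$ for fixed $A$, Equation (20) shows that the left side is $o_P(\sqrt{N\Lambda^s})$. In each channel, the mean absolute value is therefore negligible relative to the root mean square, and hence relative to the standard deviation. Centering at most doubles the mean absolute value, so $N^{-1}\sum_i|\mathrm{BN}(B)_{ij}|=o_P(1)$. Sum over the channels, then let $R\to\infty$ and $\eta\downarrow0$. □

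**Pure networks.** Here Step 1 applies at every depth with $s=1$. Theorem 1 then gives each normalized channel an empirical $p$-th moment that is $O_P(1)$, for $2<p<2\beta$. If the channel's variance is bounded away from zero, Hölder's inequality bounds its mean absolute value away from zero in probability.

### A.5 DIVERGENT READOUT

*Proof of Proposition 1.* In this model, each new node attaches to an existing node chosen with probability proportional to its degree. Móri (2005) proved that the maximum degree divided by $\sqrt N$ converges almost surely to a positive finite limit.

Let $n=\lceil N/\log N\rceil$, and let $v$ have maximum degree at time $N-n$. W.h.p., its degree is at least $\sqrt N/\log N$ at that time and at most $\sqrt N\log N$ at time $N$. On the first event, each of the last $n$ nodes attaches to $v$ with conditional probability at least $1/(2\sqrt N\log N)$. By comparison with a binomial variable, at least $r=\lfloor\sqrt N/(4\log^2N)\rfloor$ of them do so w.h.p.

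Each of the first $r$ such nodes later receives a child with conditional probability at most $n/N=o(1)$. By Markov's inequality, at least $r/2$ remain leaves w.h.p. Equation (3), with either self-loop convention, gives $(P_{\mathrm g}P_{\mathrm m})_{vv}\ge N^{1/4-o(1)}$. The nonnegative vector

$$(P_{\mathrm m}P_{\mathrm g})^3\mathbf 1=P_{\mathrm m}(P_{\mathrm g}P_{\mathrm m})^3\mathbf 1$$

is thus at least $N^{3/4-o(1)}$ on each of these $N^{1/2-o(1)}$ leaves. □

### A.6 STABLE CALIBRATION

*Proof of Proposition 2.* Write positive weights on a connected graph as $P_{ij}=(P_{\mathrm g})_{ij}e^{\omega_{ij}}$, and write their Perron vector as $(\sqrt{d_i}\,e^{u_i})_i$. The eigenvalue equation reads $\rho d_i=\sum_{j\in\mathcal N_i}e^{\omega_{ij}+u_j-u_i}$. Sum over $i$ and apply the arithmetic–geometric mean inequality to the two orientations of each edge:

$$\rho\sum_id_i\ge\sum_i\sum_{j\in\mathcal N_i}e^{(\omega_{ij}+\omega_{ji})/2}.\tag{21}$$

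For (a), substitute $e^{\omega_{ij}}=1-\alpha+\alpha e^{\phi_j-\phi_i}$.

For (b), complete graphs give $f(x,x)=1/x$. For $x,y\ge2$, the complete bipartite graph $K_{x-1,y-1}$ has quotient matrix

$$\begin{pmatrix}1/x&(x-1)f(x,y)\\(y-1)f(y,x)&1/y\end{pmatrix}.$$

Its Perron eigenvalue is one, so $f(x,y)f(y,x)=1/(xy)$. Thus $\omega(x,y)=\log(\sqrt{xy}\,f(x,y))$ is antisymmetric, and equality holds in Equation (21) on every connected graph. Equality forces $\omega(d_i,d_j)=u_i-u_j$ on every edge. For $x,y\ge3$, attach leaves to a triangle so that its nodes have $d$-values $x,y,3$. Summing around the triangle gives $\omega(x,y)=\omega(3,y)-\omega(3,x)$. Take $\psi=\omega(3,\cdot)$.

For (c), $P^{\exp}$ is diagonally similar to $P_{\mathrm g}$. It fixes the vector $v_i=d_i^{(1-c_i)/2}$, which satisfies $1\le v_i\le\sqrt{d_i}$. Induction in Equation (2) gives $\|H_i^{(L)}\|\le Cv_i\le C\sqrt{d_i}$, which implies Equation (4) with $s=1$. □
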